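\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{\mathbf{x}^*}
\newcommand{\xz}{\mathbf{x}^0}
\newcommand{\RIP}{\mathrm{RIP}_1}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Simple Proof of Sparse Recovery\\ from Modulo Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Shah and Hegde that one iteration of their MoRAM
algorithm, started near a sparse signal, recovers it exactly from Gaussian
modulo observations. The existing proof combines a binary embedding theorem
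with a theorem on compressive sensing under adversarial corruptions. We give a
short proof that uses neither and imports only Gaussian concentration and the
size of a net of the sphere. Its main step is deterministic: by the
parallelogram law, the $\ell_1/\ell_2$ restricted isometry property already
controls the wrongly unwrapped measurements. The proof dispenses with one of
the two original conditions on the sample size. With a suitable weight in the
recovery program, it also enlarges the relative initialization radius from an
unspecified small constant to any number below $\sqrt3/2$. We show that this
limit is sharp, so the range printed in the original statement needs
correcting.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
A modulo sensor avoids saturation by recording its input only up to multiples
of a range parameter $R$~\cite{Zhao,Bhandari}. Shah and Hegde~\cite{SH} study
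the recovery of an $s$-sparse signal $\xs\in\R^n$ from $m\le n$ Gaussian
measurements recorded in this way, over two periods of the modulo function.
Their algorithm, MoRAM, uses an $s$-sparse estimate $\xz$ to guess which
measurements were wrapped, unwraps them, and solves an outlier-robust $\ell_1$
program.

Their main theorem assumes $\norm{\xz-\xs}_2\le\delta\norm{\xs}_2$ and
\begin{align}
m&\ge\frac{2}{\epsilon^2}\Big(s\log n+2s\log\frac{35}{\epsilon}
   +\log\frac2\eta\Big),\label{eq:first}\\
s&\le\gamma m/L,\qquad L:=\log(n/m)+1.\label{eq:second}
\end{align}
It concludes that the first iterate equals $\xs$ with probability at least
$1-Ke^{-cm}-\eta$.

The proof counts the wrong guesses with the binary stable embedding theorem of
Jacques et al.~\cite{JLBB}, and passes the count to Li's theorem on recovery
under arbitrary corruptions~\cite{Li}. Nearly all of the work lies inside
these two results. The first is a uniform estimate for the discontinuous map
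$\mb{x}\mapsto\sgn(\mb{Ax})$. The second controls every small set of
measurements at once. We show that both can be avoided.

\subsection{Our contributions}
The statement to be proved needs some care. Although~\cite{SH} prints the range
$0<\delta<1$, its appeal to~\cite{Li} requires $\delta/2+\epsilon$ to lie below
a small numerical constant, and requires the $\ell_1$ program to carry Li's
weight. Proposition~\ref{prop:limits} shows that the printed statement is
false for $\delta\ge\sqrt3/2$, whatever the weight, and false for every
$\delta$ if the weight is omitted.

Theorem~\ref{thm:main}(a) proves the guarantee of~\cite{SH} with Li's weight
and with numerical constants, uniformly over $\xs$ and $\xz$. It needs neither
condition~\eqref{eq:first} nor the failure term $\eta$.
Theorem~\ref{thm:main}(b) uses the same lemmas to reach every
$\delta<\sqrt3/2$, after multiplying the weight by a constant. Thus we cover
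every radius for which such a guarantee can hold.

\subsection{Techniques}
Let $\theta$ be the angle between $\xs$ and $\xz$. Split the rows of the
normalized measurement matrix into those guessed rightly and those guessed
wrongly. Let $P$ and $Q$ be the $\ell_2\to\ell_1$ norms of these two
submatrices on sparse vectors. If the whole matrix were an exact isometry from
$\ell_2$ to $\ell_1$ on sparse vectors, the identity
\begin{equation}
\max\{|a|,|b|\}=\tfrac12\big(|a+b|+|a-b|\big)\label{eq:max}
\end{equation}
would give
\[
P^2+Q^2\le1\le P\cos(\theta/2)+Q\sin(\theta/2).
\]
A disc and a tangent half-plane meet in one point, so $Q=\sin(\theta/2)$. An
approximate isometry gives this approximately. The standard null space argument
then yields recovery when $Q<1/2$, that is, when $\theta<\pi/3$. No
probabilistic estimate in the proof involves a sign, and no union bound runs
over sets of corrupted rows.

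\subsection{Paper organization}
Section~\ref{sec:prior} reviews earlier work. Sections~\ref{sec:prelim}
and~\ref{sec:algo} fix the model and the recovery step. The whole proof is in
Section~\ref{sec:analysis}. Section~\ref{sec:limits}, on which the proof does
not depend, gives the counterexamples, and Section~\ref{sec:disc} concludes.

\section{Prior work}
\label{sec:prior}
Three lines of research bear on our argument.

\subsubsection*{Modulo recovery}
The model, the algorithm and the theorem are due to Shah and Hegde. A journal
version appeared as~\cite{SH2}; our comments concern the arXiv text~\cite{SH}.
Later work treats identifiability from modulo measurements~\cite{PSM} and
uniform error rates for discontinuous observation maps, including the modulo
map~\cite{ABC}. These address different questions from exact recovery by a
MoRAM step.

\subsubsection*{Sparse corruptions}
Justice Pursuit was introduced in~\cite{Laska}. Li~\cite{Li} showed that a
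weighted version tolerates a constant fraction of corruptions, by proving a
two-parameter restricted isometry property (RIP) for the matrix augmented with
the identity. Jacques~\cite{Jacques} analyzed $\ell_1$ data fidelity through
the $\ell_1/\ell_2$ RIP and a separate hypothesis on signs. Karmalkar and
Price~\cite{KP} treated a constrained $\ell_1$ regression through
concentration of trimmed Gaussian sums, reaching the corruption threshold
$0.239$ of~\cite{DMT}. Our Lemma~\ref{lem:recover} is the comparison of good
and bad rows found in~\cite{DMT,KP}, with the block decomposition
of~\cite{CRT}. Lemma~\ref{lem:gauss} is the usual net argument, as
in~\cite{BDDW}. We claim no novelty for these two lemmas, and prove them for
completeness.

\subsubsection*{One-bit sensing}
Binary embeddings~\cite{JLBB} also have proofs through Vapnik--Chervonenkis
(VC) theory~\cite{BL,Spencer}. The closest precedent for our method is
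Foucart's derivation of one-bit recovery guarantees from the $\ell_1/\ell_2$
RIP alone~\cite{Flavors},~\cite[Ch.~17]{Pictures}, which also relies on
elementary Euclidean identities. The expansion of a square that ends our
Lemma~\ref{lem:key}, including its constant $5$, is the one he uses for hard
thresholding. Our contribution is to apply it, through~\eqref{eq:max}, to the
pair $(P,Q)$. We are not aware of an earlier occurrence of that lemma or of the
radius $\sqrt3/2$ for this problem. Table~\ref{tab:compare} compares the
ingredients.

\begin{table*}[t]
\centering
\caption{Ingredients of the routes to one-step recovery.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
 & Shah and Hegde~\cite{SH} & Same route with other known tools & This paper\\
\midrule
Wrong guesses & binary embedding~\cite{JLBB} & VC theory~\cite{BL,Spencer}
 & parallelogram law\\
Corrupted rows & union bound over row sets~\cite{Li} & trimmed sums~\cite{KP}
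 & deterministic\\
Uniform estimate for signs & needed & needed & not needed\\
Program & penalized & constrained, given $\norm{\xs}_1$ & penalized\\
\bottomrule
\end{tabular}
\end{table*}

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
We write $\Sigma_k$ for the vectors in $\R^n$ with at most $k$ nonzero entries,
and $\mb{h}_S$ for the restriction of $\mb{h}$ to the coordinates in $S$. The
rows of a matrix $\mb{B}$ are $\mb{b}_i$, and $\mb{B}_T$ consists of the rows
indexed by $T$. Signs are taken entrywise, with $\sgn(0)=1$. As
in~\cite{SH,Li} the system is not overdetermined: $m\le n$, so $L\ge1$.

We use two textbook facts.
\begin{itemize}
\item[(F1)] If $\mb{g}$ is a standard Gaussian vector and $f$ is
$\ell$-Lipschitz, then
$\Pr\{f(\mb{g})-\mathbb{E}f(\mb{g})\ge t\}\le e^{-t^2/(2\ell^2)}$ for
$t>0$~\cite[Thm.~5.6]{BLM}.
\item[(F2)] For $0<t\le1$, the unit sphere of $\R^N$ contains a $t$-net of at
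most $(3/t)^N$ points~\cite[App.~C]{FR}.
\end{itemize}

\subsection{Mathematical model}
Let $\mb{A}\in\R^{m\times n}$ have independent $\mathcal{N}(0,1)$ entries. For
$\xs\in\Sigma_s$ and $R>0$, the observations are
\[
\mb{y}=\mb{A}\xs+R\,\mb{p}(\xs),\qquad
\mb{p}(\mb{x}):=\tfrac12\big(\mb{1}-\sgn(\mb{Ax})\big).
\]
This is $\mb{A}\xs$ modulo $R$ whenever the entries of $\mb{A}\xs$ lie in
$[-R,R)$.

\section{Sparse signal recovery}
\label{sec:algo}
\subsection{Unwrapping}
The initialization of MoRAM ends with hard thresholding, so it supplies some
$\xz\in\Sigma_s$ that depends on $\mb{A}$. As in~\cite{SH}, its accuracy is a
hypothesis. The algorithm forms
\[
\mb{y}_c=\mb{y}-R\,\mb{p}(\xz)=\mb{A}\xs+\mb{d},
\]
where the error $\mb{d}=R(\mb{p}(\xs)-\mb{p}(\xz))$ has support
\begin{equation}
T=\{i:\sgn\ip{\mb{a}_i}{\xs}\ne\sgn\ip{\mb{a}_i}{\xz}\}.\label{eq:T}
\end{equation}

\subsection{Justice Pursuit}
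The iterate $\mb{x}^1$ comes from minimizing a weighted $\ell_1$ norm of signal
and error jointly. After the error variable is eliminated, $\mb{x}^1$ is a
minimizer of
\begin{equation}
F(\mb{x})=\norm{\mb{x}}_1+\lambda\norm{\mb{y}_c-\mb{Ax}}_1,
\qquad\lambda=\frac{\beta}{\sqrt{mL}}.\label{eq:F}
\end{equation}
The program of~\cite[Thm.~1.1]{Li}, on which the proof in~\cite{SH} rests, is
the case $\beta=1$. The pseudocode in~\cite{SH} displays no weight. Read
literally it has $\lambda=1$, and with the normalization of~\cite{Laska} it has
$\lambda=m^{-1/2}$. Section~\ref{sec:limits} rules out both readings.

\section{Mathematical Analysis}
\label{sec:analysis}
We work with the normalized matrix $\mb{B}=\sqrt{\pi/2}\,\mb{A}/m$.

\begin{definition}
The matrix $\mb{B}$ satisfies $\RIP(k,\rho)$, where $0<\rho\le1/2$, if for all
$\mb{h}\in\Sigma_k$,
\[
(1-\rho)\norm{\mb{h}}_2\le\norm{\mb{Bh}}_1\le(1+\rho)\norm{\mb{h}}_2.
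\]
For a set $U$ of rows, put
\[
q_k(U)=\max\{\norm{\mb{B}_U\mb{h}}_1:\mb{h}\in\Sigma_k,\ \norm{\mb{h}}_2=1\}.
\]
\end{definition}

We begin with the main step.

\begin{lemma}\label{lem:key}
Let $\mb{B}$ satisfy $\RIP(2k,\rho)$ with $k\ge2s$. Let $\xs,\xz\in\Sigma_s$ be
nonzero vectors at angle $\theta$, and let $T$ be given by~\eqref{eq:T}. Then
\[
q_k(T)\le\sin(\theta/2)+\sqrt{5\rho}.
\]
\end{lemma}

\begin{proof}
Let $P=q_k(T^c)$ and $Q=q_k(T)$. Rescale the two maximizers to obtain
$\mb{f},\mb{g}\in\Sigma_k$ of lengths $P$ and $Q$. By~\eqref{eq:max}, the RIP
and the parallelogram law,
\begin{align*}
P^2+Q^2&=\norm{\mb{B}_{T^c}\mb{f}}_1+\norm{\mb{B}_T\mb{g}}_1\\
&\le\textstyle\sum_i\max\{|\ip{\mb{b}_i}{\mb{f}}|,|\ip{\mb{b}_i}{\mb{g}}|\}\\
&=\tfrac12\big(\norm{\mb{B}(\mb{f}+\mb{g})}_1
   +\norm{\mb{B}(\mb{f}-\mb{g})}_1\big)\\
&\le(1+\rho)\sqrt{P^2+Q^2}.
\end{align*}
Hence $P^2+Q^2\le(1+\rho)^2$.

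Let $\mb{u},\mb{v}$ be the unit vectors along $\xs,\xz$. The sum
$|\ip{\mb{b}_i}{\mb{u}}|+|\ip{\mb{b}_i}{\mb{v}}|$ equals
$|\ip{\mb{b}_i}{\mb{u}+\mb{v}}|$ off $T$ and $|\ip{\mb{b}_i}{\mb{u}-\mb{v}}|$
on $T$. Summing over $i$ and using $\mb{u}\pm\mb{v}\in\Sigma_k$,
\begin{align*}
2(1-\rho)&\le\norm{\mb{B}_{T^c}(\mb{u}+\mb{v})}_1
   +\norm{\mb{B}_T(\mb{u}-\mb{v})}_1\\
&\le2P\cos(\theta/2)+2Q\sin(\theta/2).
\end{align*}
The two estimates give
\begin{multline*}
\big(P-\cos(\theta/2)\big)^2+\big(Q-\sin(\theta/2)\big)^2\\
\le(1+\rho)^2-2(1-\rho)+1\le5\rho,
\end{multline*}
and the claim follows.
\end{proof}

A bound on $q_k(T)$ is all that the recovery step needs to know about the
error.

\begin{lemma}\label{lem:recover}
Let $\mb{B}$ satisfy $\RIP(k,\rho)$ with $k\ge s$. Let
$\tau=\sqrt{2/\pi}\,\lambda m$, so that $\lambda\mb{A}=\tau\mb{B}$, and let
$\mu=\min\{\tau,\sqrt k/3\}$. If
\begin{equation}
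2\sqrt s+2\tau q_k(T)<(1-\rho)\mu,\label{eq:cond}
\end{equation}
then $\xs$ is the unique minimizer of $F$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\xs$, let $Q=q_k(T)$, and take $\mb{h}\ne\mb{0}$.
Write $\mb{h}=\mb{h}_0+\mb{h}_1+\cdots$, where $\mb{h}_0$ holds the $k$ entries
largest in magnitude, $\mb{h}_1$ the next $k$, and so on. For $j\ge1$ the
entries of $\mb{h}_j$ are at most $\norm{\mb{h}_{j-1}}_1/k$ in magnitude, so
$\sum_{j\ge1}\norm{\mb{h}_j}_2\le\sigma:=\norm{\mb{h}}_1/\sqrt k$. Thus
\begin{align*}
\norm{\mb{h}_S}_1&\le\sqrt s\,\norm{\mb{h}_0}_2,\\
\norm{\mb{Bh}}_1&\ge(1-\rho)\norm{\mb{h}_0}_2-2\sigma,\\
\norm{\mb{B}_T\mb{h}}_1&\le Q\,(\norm{\mb{h}_0}_2+\sigma).
\end{align*}
Since $\xs$ vanishes off $S$, $\mb{d}$ vanishes off $T$, and $\tau\ge\mu$, the
triangle inequality gives
\begin{align*}
&F(\xs+\mb{h})-F(\xs)\\
&\quad\ge\norm{\mb{h}}_1-2\norm{\mb{h}_S}_1
   +\mu\norm{\mb{Bh}}_1-2\tau\norm{\mb{B}_T\mb{h}}_1\\
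&\quad\ge\big((1-\rho)\mu-2\sqrt s-2\tau Q\big)\norm{\mb{h}_0}_2\\
&\qquad+\big(\sqrt k-2\mu-2\tau Q\big)\sigma.
\end{align*}
The first coefficient is positive by~\eqref{eq:cond}. So is the second, because
$2\tau Q<\mu$ and $3\mu\le\sqrt k$.
\end{proof}

Randomness enters only through the next lemma.

\begin{lemma}\label{lem:gauss}
For $0<\rho\le1/2$ there is $\kappa=\kappa(\rho)\in(0,1/2]$ such that, for each
integer $1\le k\le\kappa m/L$, the following hold with probability at least
$1-13e^{-\rho^2m/(32\pi)}$:
\begin{itemize}
\item[(i)] $\mb{B}$ satisfies $\RIP(2k,\rho)$;
\item[(ii)] $\sqrt m\,\norm{\mb{Bh}}_2\le2\norm{\mb{h}}_2$ for all
$\mb{h}\in\Sigma_{2k}$;
\item[(iii)] $\norm{\mb{b}_i}_1\ge n/(2m)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t=\rho/4$. By (F2), choose a $t$-net in the unit sphere of each
$2k$-dimensional coordinate subspace, so that their union $E$ has at most
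$\binom{n}{2k}(3/t)^{2k}\le(3en/(2kt))^{2k}$ points. The last expression
increases with $k$ for $2k\le n$. Hence
\[
\log|E|\le\frac{2\kappa m}{L}\Big(L+\log L+\log\frac{3}{2\kappa t}\Big)
\le\frac{mt^2}{2\pi}
\]
when $\kappa$ is small enough in terms of $t$.

For a fixed unit vector $\mb{h}$, both $\norm{\mb{Bh}}_1$ and
$\sqrt m\,\norm{\mb{Bh}}_2$ are $\sqrt{\pi/(2m)}$-Lipschitz functions of the
standard Gaussian vector $\mb{Ah}$. Their means are $1$ and at most
$\sqrt{\pi/2}$. By (F1), except with probability $3e^{-mt^2/(2\pi)}$, all
$\mb{h}\in E$ satisfy
\[
\big|\norm{\mb{Bh}}_1-1\big|\le t,\qquad
\sqrt m\,\norm{\mb{Bh}}_2\le\sqrt{\pi/2}+t.
\]
Each unit vector in $\Sigma_{2k}$ is a point of $E$ plus a vector in
$\Sigma_{2k}$ of length at most $t$. So the maximum of a seminorm over these
unit vectors is at most $1/(1-t)$ times its maximum over $E$. This gives (ii)
and the upper bound in (i). The lower bound is then
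$1-t-t(1+\rho)\ge1-\rho$.

Finally, $(m/n)\norm{\mb{b}_i}_1$ has mean $1$ and is
$\sqrt{\pi/(2n)}$-Lipschitz in $\mb{a}_i$. By (F1), (iii) fails with
probability at most $me^{-n/(4\pi)}\le10e^{-m/(8\pi)}$.
\end{proof}

We can now prove the recovery guarantee.

\begin{theorem}\label{thm:main}
There are positive functions $\delta_0(\cdot)$ and $\beta_0(\cdot)$ with the
following property. Let $\beta>0$ and $0<\delta<1$ satisfy either
\begin{itemize}
\item[(a)] $\delta\le\delta_0(\beta)$, or
\item[(b)] $\delta<\sqrt3/2$ and $\beta\le\beta_0(\delta)$.
\end{itemize}
Then there are $\gamma,c>0$, depending only on $\beta$ in case (a) and on
$\beta,\delta$ in case (b), such that if $1\le s\le\gamma m/L$, the following
holds with probability at least $1-26e^{-cm}$. For all $R>0$ and all
$\xs,\xz\in\Sigma_s$ with $\norm{\xz-\xs}_2\le\delta\norm{\xs}_2$, the unique
minimizer of~\eqref{eq:F} is $\mb{x}^1=\xs$.
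\end{theorem}

\begin{proof}
If $\xs=\mb{0}$, then $\xz=\mb{0}$ and $\mb{y}_c=\mb{0}$, and the claim is
clear. Otherwise $\xz\ne\mb{0}$, and the angle between the two vectors is
$\theta\le\arcsin\delta$.

For $\rho$ to be chosen, let $\kappa=\kappa(\rho)$ and
$k=\lfloor\kappa m/L\rfloor$, and require $\gamma\le\kappa/2$. Then $k\ge2s$
and $k\ge\kappa m/(2L)$. We work on the event of Lemma~\ref{lem:gauss}.
Dividing~\eqref{eq:cond} by $\tau=\beta\sqrt{2m/(\pi L)}$, we see that
Lemma~\ref{lem:recover} applies once
\begin{equation}
2q_k(T)+\frac{3\sqrt\gamma}{\beta}
<r:=(1-\rho)\min\Big\{1,\frac{\sqrt\kappa}{4\beta}\Big\}.\label{eq:goal}
\end{equation}

\emph{Case (a).} Take $\rho=1/2$, so that $r$ depends only on $\beta$. Define
$\delta_0$ and $\rho'$ by $\delta_0=\sqrt{5\rho'}=r^2/256$. Require
$\gamma\le\kappa(\rho')/2$, and use Lemma~\ref{lem:gauss} a second time to
obtain $\RIP(4s,\rho')$. Lemma~\ref{lem:key} then gives
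$q_1(T)\le q_{2s}(T)\le2\delta_0$. Summing the absolute entries of $\mb{B}_T$
by rows, using (iii), and by columns gives $|T|\,n/(2m)\le n\,q_1(T)$. By the
Cauchy--Schwarz inequality and (ii),
\[
q_k(T)^2\le4|T|/m\le8q_1(T)\le r^2/16.
\]
So~\eqref{eq:goal} holds when $\sqrt\gamma<\beta r/6$.

\emph{Case (b).} Here $\omega:=\sin(\frac12\arcsin\delta)<1/2$. Choose $\rho$
with $2\omega+2\sqrt{5\rho}<1-\rho$, and let $\beta_0=\sqrt\kappa/4$, so that
$r=1-\rho$. Lemma~\ref{lem:key} gives $q_k(T)\le\omega+\sqrt{5\rho}$,
so~\eqref{eq:goal} holds for small enough $\gamma$.

We used at most two events from Lemma~\ref{lem:gauss}, and neither depends on
$R$, $\xs$ or $\xz$. The probability bound follows.
\end{proof}

Case (a) with $\beta=1$ is the theorem of Shah and Hegde, with numerical
$\delta_0$, $\gamma$ and $c$. Because the conclusion is uniform, $\xz$ may
depend on $\mb{A}$ in any way.

A dense $\xz$ fixed independently of $\mb{A}$ is also allowed. Replace each
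$\Sigma_k$ by $\Sigma_k+\R\xz$ in the definitions of $\RIP$ and $q_k$. The
subspaces in Lemma~\ref{lem:gauss} gain at most one dimension, which affects
only $\kappa$, and the other proofs are unchanged.

\section{Limits of the guarantee}
\label{sec:limits}
One example shows that the radius and the weight must both be restricted. Fix
$0<\delta<1$ and let $\theta=\arcsin\delta$, $s=2$ and $n=m^2$. Let
$\xs=(\mb{e}_1+\mb{e}_2)/\sqrt2$, let $\mb{v}$ be a unit vector in the span of
$\mb{e}_1,\mb{e}_2$ at angle $\theta$ from $\xs$, and let
$\xz=(\cos\theta)\mb{v}$. Then $\norm{\xz-\xs}_2=\delta$. For any fixed
positive $\epsilon,\eta,\gamma$, conditions~\eqref{eq:first}
and~\eqref{eq:second} hold for large $m$. Below, $R>0$ and $\lambda>0$ may
depend on $m$ arbitrarily; in particular $R$ may be large enough for two
periods to contain all measurements with high probability.

\begin{proposition}\label{prop:limits}
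In this example, let $\pi_m$ be the probability that $\xs$ minimizes $F$.
\begin{itemize}
\item[(i)] If $\delta>\sqrt3/2$, then $\pi_m\to0$. If $\delta=\sqrt3/2$, then
$\limsup\pi_m\le1/2$.
\item[(ii)] If $\lambda\ge m^{-1/2}$, then $\pi_m\to0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mb{h}=\mb{v}-\xs$. Almost surely, $i\in T$ exactly when the projection of
$\mb{a}_i$ onto the first two coordinates is within angle $\theta/2$ of
$\mb{h}$ or $-\mb{h}$.

(i) For $i\in T$, the numbers $d_i$ and $\ip{\mb{a}_i}{\mb{h}}$ have the same
sign. Hence for all small $t>0$,
\[
\frac{F(\xs+t\mb{h})-F(\xs)}{t}=\sqrt2(\cos\theta-1)+\lambda\sum_{i=1}^mZ_i,
\]
where $Z_i=|\ip{\mb{a}_i}{\mb{h}}|\,(1-2\cdot1_{\{i\in T\}})$. So $\xs$ can be
a minimizer only if $\sum_iZ_i>0$. The $Z_i$ are independent and identically
distributed, and polar coordinates give
\[
\mathbb{E}Z_i=\big(1-2\sin(\theta/2)\big)\,\mathbb{E}|\ip{\mb{a}_i}{\mb{h}}|.
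\]
This is negative for $\theta>\pi/3$ and zero for $\theta=\pi/3$. Apply the law
of large numbers and the central limit theorem, respectively.

(ii) With probability tending to one, $|T|\ge\theta m/4$, since
$\Pr\{i\in T\}=\theta/\pi$, and every column of $\mb{A}$ has length at most
$2\sqrt m$, by (F1). Suppose that these events hold and that $\xs$ is a
minimizer. The condition $\mb{0}\in\partial F(\xs)$ yields $\mb{w}\in\R^m$ with
$|w_i|=1$ on $T$ and $\norm{\mb{A}^\top\mb{w}}_\infty\le1/\lambda\le\sqrt m$.
Normalize $\mb{w}$ and round it to a point $\mb{w}'$ of a fixed
$1/(2\sqrt m)$-net of the sphere. Then
$\norm{\mb{A}^\top\mb{w}'}_\infty\le M:=1+2/\sqrt\theta$. By (F2), the
probability that the net contains such a point is at most
\[
(6\sqrt m)^m\,\Pr\{|\mathcal{N}(0,1)|\le M\}^{m^2},
\]
which tends to zero.
\end{proof}

\section{Discussion}
\label{sec:disc}
The one-step guarantee for MoRAM follows from norm estimates on the whole
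measurement matrix, because those estimates already fix the norm of the wrongly
unwrapped rows. This also explains the larger radius. Near $\delta=\sqrt3/2$
almost a third of the measurements can be unwrapped wrongly, which exceeds the
fraction $0.239$ that $\ell_1$ regression tolerates when the errors are placed
by an adversary~\cite{DMT,KP}.

Some questions remain. Like~\cite{SH,Li}, we have not optimized the constants,
and we do not determine the best radius for the particular weight $\beta=1$. We
have not analyzed the initialization stage. It would also be useful to find an
analogue of Lemma~\ref{lem:key} for more than two modulo periods, where the
wrong guesses are no longer described by hyperplanes through the origin.

\begin{thebibliography}{99}
\bibitem{Zhao} H. Zhao, B. Shi, C. Fernandez-Cull, S.-K. Yeung, and R. Raskar,
``Unbounded high dynamic range photography using a modulo camera,'' in
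\emph{Proc. ICCP}, 2015.

\bibitem{Bhandari} A. Bhandari, F. Krahmer, and R. Raskar, ``On unlimited
sampling,'' in \emph{Proc. SampTA}, 2017.

\bibitem{SH} V. Shah and C. Hegde, ``Signal reconstruction from modulo
observations,'' arXiv:1812.00557, 2018.

\bibitem{JLBB} L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk,
``Robust 1-bit compressive sensing via binary stable embeddings of sparse
vectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{Li} X. Li, ``Compressed sensing and matrix completion with constant
proportion of corruptions,'' \emph{Constr. Approx.}, vol.~37, 2013.

\bibitem{SH2} V. Shah and C. Hegde, ``Sparse signal recovery from modulo
observations,'' \emph{EURASIP J. Adv. Signal Process.}, 2021.

\bibitem{PSM} D. Prasanna, C. Sriram, and C. R. Murthy, ``On the
identifiability of sparse vectors from modulo compressed sensing
measurements,'' \emph{IEEE Signal Process. Lett.}, vol.~28, 2021.

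\bibitem{ABC} P. Abdalla, R. Balan, and J. Chen, ``Uniform recovery of
structured signals from nonlinear observations: Improved error rates,''
arXiv:2604.20075, 2026.

\bibitem{Laska} J. N. Laska, M. A. Davenport, and R. G. Baraniuk, ``Exact
signal recovery from sparsely corrupted measurements through the pursuit of
justice,'' in \emph{Proc. Asilomar Conf.}, 2009.

\bibitem{Jacques} L. Jacques, ``On the optimality of a $\ell_1/\ell_1$ solver
for sparse signal recovery from sparsely corrupted compressive measurements,''
arXiv:1303.5097, 2013.

\bibitem{KP} S. Karmalkar and E. Price, ``Compressed sensing with adversarial
sparse noise via L1 regression,'' arXiv:1809.08055, 2018.

\bibitem{DMT} C. Dwork, F. McSherry, and K. Talwar, ``The price of privacy and
the limits of LP decoding,'' in \emph{Proc. STOC}, 2007.

\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, ``Stable signal recovery
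from incomplete and inaccurate measurements,'' \emph{Comm. Pure Appl. Math.},
vol.~59, 2006.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple
proof of the restricted isometry property for random matrices,''
\emph{Constr. Approx.}, vol.~28, 2008.

\bibitem{BL} D. Bilyk and M. T. Lacey, ``Random tessellations, restricted
isometric embeddings, and one bit sensing,'' arXiv:1512.06697, 2015.

\bibitem{Spencer} S. Spencer, ``Noisy 1-bit compressed sensing embeddings enjoy
a restricted isometry property,'' arXiv:1604.03499, 2016.

\bibitem{Flavors} S. Foucart, ``Flavors of compressive sensing,'' in
\emph{Approximation Theory XV: San Antonio 2016}. Springer, 2017.

\bibitem{Pictures} S. Foucart, \emph{Mathematical Pictures at a Data Science
Exhibition}. Cambridge Univ. Press, 2022.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration
Inequalities}. Oxford Univ. Press, 2013.

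\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}. Birkh\"auser, 2013.
\end{thebibliography}
\end{document}
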